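# On the Convergence in Distribution of Fixed Point Iterations in $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bërdëllima and Steidl showed that the iterates $x_{n+1}:=Tx_n$ of a nonexpansive, quasi $\alpha$-firmly nonexpansive operator on an $r$-uniformly convex space with Fréchet differentiable norm converge weakly. We prove that nonlinear functions of the iterates converge as well. If the space is uniformly smooth with duality mapping $J$, then $J(x_n-y)$ converges weakly for every fixed point $y$. In $L_p$, $p\in(1,\infty)\setminus\{2\}$, over a probability space, the whole sequence $(x_n)$ generates a Young measure. Hence the iterates converge in distribution, $\varphi(x_n)$ converges weakly for every bounded continuous $\varphi$, and $\|x_n-y\|$ converges for every $y\in L_p$. Convergence in distribution fails for $p=2$. For self-maps of closed, convex subsets it holds in general if and only if $p$ is not an even integer. Without any firmness assumption, all these limits exist in the Cesàro sense. Finally, we identify the weak limit with the mean of the Young measure and the limit of the projections $P_{\operatorname{Fix}T}x_n$ with its $p$-mean, and we construct an averaged operator for which the two differ.

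## 1 Introduction

The iterates of a nonexpansive, asymptotically regular operator with a fixed point converge weakly in many uniformly convex spaces. This goes back to Opial [18] for spaces with the property named after him, and to Reich [19] and Bruck [8] for spaces with a Fréchet differentiable norm. García Falset et al. [10] relaxed the latter assumption to the Kadec–Klee property of the dual space. The corresponding ergodic theorem in $L_p$ is due to Baillon [3]. Bërdëllima and Steidl [5] introduced quasi $\alpha$-firmly nonexpansive operators on $r$-uniformly convex spaces. For nonexpansive operators of this class they proved weak convergence under Opial's property or Fréchet differentiability. Under Opial's property they also showed that the projections of the iterates onto the fixed point set converge in norm to the weak limit, see [5, Corollaries 5.5 and 5.8].

The iterates themselves need not converge in norm, by examples of Genel and Lindenstrauss [11] and Hundal [13], see also the recent construction of Bauschke and Tung [4]. Weak convergence, on the other hand, says little about a sequence of functions $x_n\in L_p$. It does not make $\int|x_n|\,d\mu$ converge, and different subsequences may oscillate in different ways. Our main result, Theorem 5.2, states that for $p\neq2$ the iterates of such an operator on $L_p$ have just one pattern of oscillation: the whole sequence generates a Young measure. The closest earlier result known to us is that of Krengel and Lin [14], who obtained convergence in distribution for order preserving operators which are nonexpansive in $L_1$ and decrease the $L_\infty$ norm. We assume nothing about the order or about a second norm.

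The proof compares an iterate with several much later ones. If $p$ is not an even integer, the norms of their linear combinations determine the Young measure. The exceptional role of even exponents is familiar from equimeasurability theorems, see Rudin [20]. For operators defined on the whole space we overcome it by showing that the images of the iterates under the duality mapping behave like the iterates themselves. This step works in every uniformly convex and uniformly smooth space, and gives a dual convergence theorem there.

Section 2 fixes the notation and provides a criterion for weak almost convergence. In Section 3 we verify this criterion for orbits and their dual images. Section 4 treats Young measures. The convergence theorems follow in Section 5. Section 6 contains an application to Sobolev spaces and examples which show that the ranges of exponents are exact.

## 2 Uniformly Convex Spaces and Banach Limits

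All Banach spaces are real. We fix $p\in(1,\infty)$ and set $p':=p/(p-1)$. If $X$ is uniformly convex, then $\|\cdot\|^2$ is uniformly convex on bounded sets [21]. Thus, for all $R,\varepsilon>0$, there is $K>0$ such that
$$
\|x-y\|\le\varepsilon+K\Big(\tfrac12\|x\|^2+\tfrac12\|y\|^2-\big\|\tfrac{x+y}2\big\|^2\Big),\qquad \|x\|,\|y\|\le R.\tag{2.1}
$$
The space $X$ is *uniformly smooth* if and only if $X^*$ is uniformly convex. In this case the derivative $J:X\to X^*$ of $\frac1p\|\cdot\|^p$, called the *duality mapping*, is odd, positively homogeneous of degree $p-1$ and uniformly continuous on bounded sets. Hence
$$
\tfrac1p\|x+h\|^p=\tfrac1p\|x\|^p+\langle h,Jx\rangle+o(\|h\|)\tag{2.2}
$$
uniformly for $x$ in bounded sets.

For an ultrafilter $\mathcal U$, the ultrapower $X_{\mathcal U}$ consists of the classes $[x_i]$ of bounded families in $X$, with norm $\lim_{\mathcal U}\|x_i\|$. A bounded family $(f_i)$ in $X^*$ defines a functional on $X_{\mathcal U}$ of norm $\lim_{\mathcal U}\|f_i\|_*$. Uniform convexity and uniform smoothness pass to $X_{\mathcal U}$, with $J[x_i]=[Jx_i]$.

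Following [5], the space $X$ is *$r$-uniformly convex*, $r\ge2$, if for some $c_r>0$, all $x,y\in X$ and all $t\in[0,1]$,
$$
\|(1-t)x+ty\|^r\le(1-t)\|x\|^r+t\|y\|^r-\tfrac{c_r}2t(1-t)\|x-y\|^r.
$$
A self-map $T$ of a set $C\subseteq X$ is then *quasi $\alpha$-firmly nonexpansive*, $\alpha\in(0,1)$, if $\operatorname{Fix}T\ne\emptyset$ and
$$
\|Tx-y\|^r\le\|x-y\|^r-\tfrac{c_r}2\tfrac{1-\alpha}\alpha\|Tx-x\|^r,\qquad x\in C,\ y\in\operatorname{Fix}T.
$$
Summation along an orbit shows that such an operator is *asymptotically regular*, i.e., $T^{n+1}x-T^nx\to0$ for all $x\in C$. Every *$\alpha$-averaged* operator $(1-\alpha)\mathrm I+\alpha R$, with $R$ nonexpansive and $\operatorname{Fix}R\neq\emptyset$, belongs to this class [5, Proposition 3.6].

A *Banach limit* $\mathrm M$ is a positive, shift invariant linear functional on $\ell_\infty$ with $\mathrm M(1)=1$. We write $\mathrm M_nt_n$ for its value at $(t_n)$. A bounded sequence is *almost convergent* to $t$ if $\mathrm M_nt_n=t$ for every $\mathrm M$. By Lorentz's theorem [16], this is equivalent to
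$$
\lim_{N\to\infty}\frac1N\sum_{n=k}^{k+N-1}t_n=t\quad\text{uniformly in }k.\tag{2.3}
$$
If in addition $t_{n+1}-t_n\to0$, then (2.3) implies $t_n\to t$.

A bounded sequence $(w_n)$ in a reflexive space has a mean $u=\mathrm M_nw_n$, defined by $\langle u,f\rangle=\mathrm M_n\langle w_n,f\rangle$ for all functionals $f$. Taking a subgradient at $u$ gives Jensen's inequality $F(u)\le\mathrm M_nF(w_n)$ for convex Lipschitz functions $F$. The sequence is *weakly almost convergent* if $u$ does not depend on $\mathrm M$.

We call a bounded sequence $(w_n)$ *steady* if
$$
\lim_{n\to\infty}\mathrm M^1_{m_1}\cdots\mathrm M^k_{m_k}\Big\|c_0w_n+\sum_{i=1}^kc_iw_{m_i}\Big\|^q\tag{2.4}
$$
exists for all $k\ge0$, $q\ge1$, $c_0,\dots,c_k\in\mathbb R$ and all Banach limits $\mathrm M^1,\dots,\mathrm M^k$.

**Proposition 2.1.** *A steady sequence in a uniformly convex Banach space is weakly almost convergent.*

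*Proof.* Let $u$ and $v$ be the means of $(w_n)$ for two Banach limits $\mathrm M$ and $\mathrm M'$. Write $\mathrm M^{(N)}:=\mathrm M_{m_1}\cdots\mathrm M_{m_N}$.

1\. Set
$$
S:=\frac1N\sum_{i=1}^N(w_{m_i}-u),\qquad a_N:=\mathrm M^{(N)}\|S\|^2,\qquad b_N:=\mathrm M^{(N)}\|S\|,
$$
and let $S'$ be the same average in the variables $m_{N+1},\dots,m_{2N}$. Jensen's inequality in these inner variables and (2.1) give
$$
b_N\le\mathrm M^{(2N)}\|S-S'\|\le\varepsilon+K(a_N-a_{2N}),
$$
where $K$ does not depend on $N$. By convexity $0\le a_{2N}\le a_N$. Hence $b_N\to0$ along the powers of two. The same holds for the numbers $b_N'$ formed with $\mathrm M'$ and $v$.

2\. For $q=1$, the limit (2.4) still exists if a vector $\lambda u+\lambda'v$ is added inside the norm. Indeed, replace each of $u$ and $v$ by an average of $N$ terms of the sequence with new indices, and apply $\mathrm M$, respectively $\mathrm M'$, to these indices as the innermost means. The resulting expression converges as $n\to\infty$ by steadiness. It differs from the original one by at most $|\lambda|b_N+|\lambda'|b'_N$, uniformly in $n$, so the claim follows from Step 1.

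3\. For $0\le j\le N$ put
$$
A_j:=\mathrm M^{(N-j)}\Big\|j(v-u)+\sum_{i=1}^{N-j}(w_{m_i}-u)\Big\|.
$$
For $j<N$ we have $A_j=\mathrm M_nF_j(w_n)$ with the convex Lipschitz function
$$
F_j(x):=\mathrm M^{(N-j-1)}\Big\|j(v-u)+x-u+\sum_{i=1}^{N-j-1}(w_{m_i}-u)\Big\|.
$$
By Step 2, $F_j(w_n)$ converges. Therefore $A_j=\mathrm M'_nF_j(w_n)\ge F_j(v)=A_{j+1}$. It follows that $N\|v-u\|=A_N\le A_0=Nb_N$, and Step 1 yields $u=v$. ∎

## 3 Almost-Orbits of Nonexpansive Operators

In this section, $X$ is uniformly convex, $C\subseteq X$ is convex, and $T:C\to C$ is nonexpansive with $\operatorname{Fix}T\neq\emptyset$. As in Miyadera and Kobayasi [17], a bounded sequence $a=(a_n)$ in $C$ is an *almost-orbit* if
$$
e_n(a):=\sup_{l\ge0}\|a_{n+l}-T^la_n\|\to0\quad\text{as }n\to\infty.
$$
Orbits, and in particular constant sequences in $\operatorname{Fix}T$, are almost-orbits. We set
$$
\mathcal D(T):=\{\lambda(a-b):\lambda\ge0,\ a,b\text{ almost-orbits of }T\}.
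$$
The first lemma is a standard consequence of uniform convexity, compare [8, 17, 19].

**Lemma 3.1.** *The almost-orbits form a convex set, $\mathcal D(T)$ is a linear space, and $\|z_n\|$ converges for every $z\in\mathcal D(T)$.*

*Proof.* Let $a,b$ be almost-orbits and $d_n:=\|a_n-b_n\|$. Since $d_{n+l}\le d_n+e_n(a)+e_n(b)$ for all $l$, the sequence $(d_n)$ converges. This proves the last assertion.

Let $c:=(a+b)/2$, $x:=T^lc_n-a_{n+l}$ and $y:=b_{n+l}-T^lc_n$. Then
$$
\|x\|\le\tfrac12d_n+e_n(a),\qquad\|y\|\le\tfrac12d_n+e_n(b),\qquad\big\|\tfrac{x+y}2\big\|=\tfrac12d_{n+l}.
$$
By (2.1), the difference $x-y=2(T^lc_n-c_{n+l})$ tends to zero as $n\to\infty$, uniformly in $l$. So $c$ is an almost-orbit. A sequence in $C$ which is a uniform limit of almost-orbits is again one, and convexity follows by dyadic approximation. Thus $\mathcal D(T)$ is a symmetric convex cone, i.e., a linear space. ∎

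The next lemma is the key to the even exponents. It can be viewed as an asymptotic, nonlinear counterpart of the known fact that $J$ maps the range of a contractive projection onto a linear subspace, see Ando [2] and Calvert [9].

**Lemma 3.2.** *Let $X$ be also uniformly smooth and let $C=X$. Then $\|\sum_{i=1}^kc_iJz^i_n\|_*$ converges for all $z^1,\dots,z^k\in\mathcal D(T)$ and $c_1,\dots,c_k\in\mathbb R$.*

*Proof.* Since $J$ is odd and homogeneous, we may assume that all $c_i=1$. Write $z^i=\lambda_i(a^i-b^i)$. After multiplying all $z^i$ by the same small positive number, we have $k\lambda_i\le1$. Replacing $a^i$ by the almost-orbit $b^i+k\lambda_i(a^i-b^i)$, we obtain $z^i=(a^i-b^i)/k$. Then
$$
y:=\frac1k\sum_{i=1}^ka^i\qquad\text{and}\qquad y^i:=y-z^i
$$
are convex combinations of almost-orbits, hence almost-orbits. For $\delta\in[0,1]$ define
$$
f_n(\delta):=\inf\Big\{\frac1p\sum_{i=1}^k\|x-y_n^i\|^p:\ x\in X,\ \|x-y_n\|\le\delta\Big\}.
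$$
Let $\|x-y_n\|\le\delta$. As $T$ is defined on all of $X$, we can form $x':=T^lx+y_{n+l}-T^ly_n$. This point satisfies
$$
\|x'-y_{n+l}\|\le\delta,\qquad\|x'-y^i_{n+l}\|\le\|x-y^i_n\|+e_n(y)+e_n(y^i).
$$
All vectors involved are bounded, so that $f_{n+l}(\delta)\le f_n(\delta)+\varepsilon_n$ for all $l$, where $\varepsilon_n\to0$. Consequently, $f_n(\delta)$ converges for each $\delta$.

On the other hand, substituting $x=y_n+h$ and using (2.2), we get
$$
\lim_{\delta\downarrow0}\frac{f_n(0)-f_n(\delta)}\delta=\Big\|\sum_{i=1}^kJz^i_n\Big\|_*\quad\text{uniformly in }n.
$$
A uniform limit of convergent sequences is convergent, which proves the claim. ∎

**Proposition 3.3.** *Let $z\in\mathcal D(T)$.*

i) *The sequence $(z_n)$ is steady in $X$.*

ii) *If $X$ is uniformly smooth and $C=X$, then $(Jz_n)$ is steady in $X^*$.*

*Proof.* Let $w_n:=z_n$ in case i) and $w_n:=Jz_n$ in case ii). We may assume $k\ge1$ in (2.4). For $m=(m_1,\dots,m_k)\in\mathbb N^k$ and $m_0:=0$, put
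$$
g_n(m):=\Big\|\sum_{i=0}^kc_iw_{n+m_i}\Big\|^q.
$$
By shift invariance, the expression under the limit in (2.4) equals $\mathrm M^1_{m_1}\cdots\mathrm M^k_{m_k}g_n(m)$.

Let $\mathcal U$ be any ultrafilter on $\mathbb N^k$. The operator $\widetilde T[x_m]:=[Tx_m]$ is a nonexpansive self-map of the convex set $\{[x_m]:x_m\in C\}$, which is all of $X_{\mathcal U}$ if $C=X$. If $a$ is an almost-orbit of $T$, then $n\mapsto[a_{n+m_i}]$ is an almost-orbit of $\widetilde T$, since its $n$-th error is at most $\sup_{j\ge n}e_j(a)$. Hence the sequences $\tilde z^i_n:=[z_{n+m_i}]$, $i=0,\dots,k$, belong to $\mathcal D(\widetilde T)$. Now $\lim_{\mathcal U}g_n$ equals
$$
\Big\|\sum_{i=0}^kc_i\tilde z^i_n\Big\|^q,\qquad\text{respectively}\qquad\Big\|\sum_{i=0}^kc_iJ\tilde z^i_n\Big\|_*^q.
$$
It converges as $n\to\infty$ by Lemma 3.1, respectively Lemma 3.2, applied to $\widetilde T$.

Thus the continuous extensions of the $g_n$ to the Stone–Čech compactification $\beta(\mathbb N^k)$ are uniformly bounded and converge pointwise. The iterated mean is a positive functional on $\ell_\infty(\mathbb N^k)=C(\beta(\mathbb N^k))$, so it is integration against a probability measure. The assertion follows by dominated convergence. ∎

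## 4 Young Measures

Let $(\Omega,\Sigma,\mu)$ be a probability space and $L_p:=L_p(\mu;\mathbb R^d)$, where $\mathbb R^d$ carries the Euclidean norm $|\cdot|$. The cases $d=1,2$ are the real and complex Lebesgue spaces. The space $L_p$ is $\max\{2,p\}$-uniformly convex and uniformly smooth, with $Jx=|x|^{p-2}x\in L_{p'}$.

A *Young measure* is a measurable family $\nu=(\nu_\omega)_{\omega\in\Omega}$ of Borel probability measures on $\mathbb R^d$, considered up to $\mu$-null sets. Convolutions $\nu*\kappa$ and the image $\check\nu$ under $t\mapsto-t$ are formed for each $\omega$. We write
$$
I(\nu):=\int_\Omega\int_{\mathbb R^d}|t|^p\,d\nu_\omega(t)\,d\mu(\omega),
$$
and denote by $\mathcal C_p$ the set of continuous functions $\varphi$ on $\mathbb R^d$ with $\varphi(t)=o(|t|^p)$ as $|t|\to\infty$.

For limits along subsequences or ultrafilters, the following representation is well known, see Aldous [1], Krivine and Maurey [15] and Gutiérrez [12, Theorem 3.8]. The version for Banach limits is proved in the appendix.

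**Proposition 4.1.** *Let $(w_n)$ be bounded in $L_p$ and let $\mathrm M$ be a Banach limit. There are a unique Young measure $\nu$ with $I(\nu)<\infty$ and a number $s\ge0$ with the following properties.*

i) *For all $g\in L_\infty(\mu)$ and $\varphi\in\mathcal C_p$,*
$$
\mathrm M_n\int g\,\varphi(w_n)\,d\mu=\int g(\omega)\int\varphi\,d\nu_\omega\,d\mu(\omega).
$$

ii) *For every Young measure $\kappa$ with $I(\kappa)<\infty$,*
$$
\mathrm M_n\iint|w_n(\omega)+t|^p\,d\kappa_\omega(t)\,d\mu(\omega)=I(\nu*\kappa)+s.
$$

The next lemma rests on the classical Fourier representation of $|t|^p$. For $p<2$ it is the familiar fact that the energy distance separates probability measures.

**Lemma 4.2.** *Let $2k-2<p<2k$ for an integer $k\ge1$. There is a constant $c\neq0$ such that every finite signed measure $\eta$ on $\mathbb R^d$ with $\eta(\mathbb R^d)=0$ and $\int|t|^p\,d|\eta|<\infty$ satisfies*
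$$
\int|t|^p\,d(\eta^{*k}*\check\eta^{*k})(t)=c\int_{\mathbb R^d}\frac{|\hat\eta(\xi)|^{2k}}{|\xi|^{d+p}}\,d\xi,\qquad\hat\eta(\xi):=\int e^{i\xi\cdot t}\,d\eta(t).
$$

*Proof.* The function
$$
h(\theta):=(-1)^k\Big(\cos\theta-\sum_{j=0}^{k-1}\frac{(-1)^j\theta^{2j}}{(2j)!}\Big)
$$
is nonnegative, as repeated integration of $1-\cos\theta\ge0$ shows. It is bounded by a multiple of $\min\{\theta^{2k},\theta^{2k-2}\}$. By rotation and scaling,
$$
\int_{\mathbb R^d}h(\xi\cdot t)|\xi|^{-d-p}\,d\xi=c'|t|^p\quad\text{with }0<c'<\infty.
$$
We integrate this identity against $\rho:=\eta^{*k}*\check\eta^{*k}$. Fubini's theorem applies, since $h\geq0$ and $|\rho|$ has a finite $p$-th moment.

The measure $\rho$ annihilates polynomials of degree at most $2k-2$. Indeed, after substituting $t=t_1+\dots+t_k-t_{k+1}-\dots-t_{2k}$, each monomial is free of one of the $t_i$, and $\eta$ has total mass zero. Hence $\int h(\xi\cdot t)\,d\rho(t)=(-1)^k|\hat\eta(\xi)|^{2k}$, and the claim holds with $c=(-1)^k/c'$. ∎

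**Proposition 4.3.** *Suppose that $p$ is not an even integer and that $(w_n)$ is steady in $L_p$. Then the Young measure in Proposition 4.1 does not depend on the Banach limit.*

*Proof.* Choose $k$ with $2k-2<p<2k$. For Banach limits $\mathrm M^1,\dots,\mathrm M^{2k}$ with associated pairs $(\nu^i,s_i)$, put
$$
D(\mathrm M^1,\dots,\mathrm M^{2k}):=\mathrm M^1_{n_1}\cdots\mathrm M^{2k}_{n_{2k}}\Big\|\sum_{i=1}^kw_{n_i}-\sum_{i=k+1}^{2k}w_{n_i}\Big\|^p.
$$
We evaluate the means from the inside out, applying Proposition 4.1 ii) to $(\pm w_n)$. At each stage, $\kappa$ is the convolution of the Young measures already obtained with the Dirac measure at the signed sum of the terms belonging to the outer means. This gives
$$
D(\mathrm M^1,\dots,\mathrm M^{2k})=I(\nu^1*\dots*\nu^k*\check\nu^{k+1}*\dots*\check\nu^{2k})+\sum_{i=1}^{2k}s_i.\tag{4.1}
$$
By steadiness, $D$ does not depend on its first argument. By (4.1), it is invariant under permutations within each half of the arguments and under the exchange of the two halves. These symmetries can move any argument to the first place, so $D$ is constant.

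Now let $\mathrm M,\mathrm M'$ have Young measures $\nu,\nu'$, and set $\eta_\omega:=\nu_\omega-\nu'_\omega$. Sum (4.1) over all choices $\mathrm M^i\in\{\mathrm M,\mathrm M'\}$, with a factor $-1$ for each occurrence of $\mathrm M'$. The left-hand sides cancel. So do the terms $s_i$, because $2k\ge2$. By Lemma 4.2, what remains is
$$
0=\iint|t|^p\,d(\eta_\omega^{*k}*\check\eta_\omega^{*k})(t)\,d\mu(\omega)=c\iint\frac{|\hat\eta_\omega(\xi)|^{2k}}{|\xi|^{d+p}}\,d\xi\,d\mu(\omega).
$$
Therefore $\hat\eta_\omega=0$, and so $\nu_\omega=\nu'_\omega$, for almost every $\omega$. ∎

## 5 Fixed Point Theorems

We begin with general spaces. Part i) below records the usual conclusion for the iterates, for which the argument needs no smoothness. Our interest is in part ii), which does not follow from weak convergence, since $J$ is in general not weakly sequentially continuous.

**Theorem 5.1.** *Let $X$ be uniformly convex, $C\subseteq X$ closed and convex, and $T:C\to C$ nonexpansive with $\operatorname{Fix}T\ne\emptyset$. Let $x_n:=T^nx_0$ with $x_0\in C$, and let $y$ belong to the closed affine hull of $\operatorname{Fix}T$.*

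i) *The sequence $(x_n)$ is weakly almost convergent and $\|x_n-y\|$ converges.*

ii) *If $X$ is uniformly smooth and $C=X$, then $(J(x_n-y))$ is weakly almost convergent in $X^*$.*

*If $T$ is asymptotically regular, in particular if $X$ is $r$-uniformly convex and $T$ is quasi $\alpha$-firmly nonexpansive, then weak almost convergence improves to weak convergence, and the weak limit of $(x_n)$ lies in $\operatorname{Fix}T$.*

*Proof.* If $y=\sum_ic_iy_i$ is an affine combination of fixed points, then $x_n-y=\sum_ic_i(x_n-y_i)$ defines an element of $\mathcal D(T)$. So i) and ii) follow from Lemma 3.1 and Propositions 3.3 and 2.1, where the latter is applied in $X$ and in $X^*$, respectively. The assertions pass to the closure of the affine hull by uniform approximation, since $J$ is uniformly continuous on bounded sets.

If $T$ is asymptotically regular, then consecutive differences of the sequences in question tend to zero in norm, and (2.3) gives weak convergence. The limit of $(x_n)$ is a fixed point by Browder's demiclosedness principle [7], which states that in this setting $x_n\rightharpoonup u$ and $x_n-Tx_n\to0$ imply $Tu=u$. ∎

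We come to the main result.

**Theorem 5.2.** *Let $p\in(1,\infty)$, let $C\subseteq L_p(\mu;\mathbb R^d)$ be closed and convex, and let $T:C\to C$ be nonexpansive with $\operatorname{Fix}T\neq\emptyset$. Assume that*

(A) *$p$ is not an even integer, or*

(B) *$p\neq2$ and $C=L_p$.*

*Then for every $x_0\in C$ there are a Young measure $\nu$ with $I(\nu)<\infty$ and a number $s\ge0$ such that the iterates $x_n:=T^nx_0$ satisfy, in the sense of almost convergence,*
$$
\int g\,\varphi(x_n)\,d\mu\to\int g(\omega)\int\varphi\,d\nu_\omega\,d\mu(\omega)\qquad\text{for all }g\in L_\infty(\mu),\ \varphi\in\mathcal C_p,\tag{5.1}
$$
$$
\|x_n-y\|^p\to\iint|t-y(\omega)|^p\,d\nu_\omega(t)\,d\mu(\omega)+s\qquad\text{for all }y\in L_p.\tag{5.2}
$$
*If $x_{n+1}-x_n\to0$, then (5.1) and (5.2) hold as ordinary limits.*

*Proof.* Fix $y_0\in\operatorname{Fix}T$ and set $z_n:=x_n-y_0$, so that $z\in\mathcal D(T)$. We claim that $\int g\,\varphi(z_n)\,d\mu$ is almost convergent for all bounded measurable $g$ and all bounded continuous $\varphi$.

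In case (A), this follows from Propositions 3.3 i) and 4.3. If (B) holds but (A) does not, then $p>2$ and $1<p'<2$. By Proposition 3.3 ii), the sequence $w_n:=Jz_n$ is steady in $L_{p'}$, and Proposition 4.3 applies to it with the exponent $p'$. Since $z_n=\psi(w_n)$ with the continuous function $\psi(t):=|t|^{p'-2}t$, $\psi(0):=0$, the claim follows again.

By linearity, the claim extends to complex-valued $g$ and $\varphi$. Taking $g=1_Ae^{i\xi\cdot y_0}$ and $\varphi(t)=e^{i\xi\cdot t}$, we see that $\int_Ae^{i\xi\cdot x_n}\,d\mu$ is almost convergent for all $A\in\Sigma$ and $\xi\in\mathbb R^d$. Let $(\nu,s)$ and $(\nu',s')$ be associated with $(x_n)$ and two Banach limits. By Proposition 4.1 i), we have $\hat\nu_\omega(\xi)=\hat\nu'_\omega(\xi)$ for almost every $\omega$ and all $\xi\in\mathbb Q^d$. Hence $\nu=\nu'$, which proves (5.1).

By Proposition 4.1 ii) with $\kappa_\omega=\delta_{-y(\omega)}$, the two Banach limits of $\|x_n-y\|^p$ are given by the right-hand side of (5.2), with $s$ and $s'$, respectively. For $y=y_0$ the sequence is nonincreasing, hence convergent. So $s=s'$, which proves (5.2).

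Finally, let $x_{n+1}-x_n\to0$. By (2.3), it suffices to show that consecutive differences of the left-hand sides tend to zero. This is clear in (5.2). In (5.1) it holds for compactly supported $\varphi$ by uniform continuity. For general $\varphi\in\mathcal C_p$ and $\varepsilon>0$, there is a compactly supported continuous $\varphi_\varepsilon$ with $|\varphi(t)-\varphi_\varepsilon(t)|\le\varepsilon|t|^p$ for all $t$. Since $(x_n)$ is bounded in $L_p$, the general case follows. ∎

For the operators of [5] we obtain the following description of the limit behavior. Recall that $\operatorname{Fix}T$ is closed and convex, so the metric projection $P_{\operatorname{Fix}T}$ is well defined.

**Corollary 5.3.** *In the setting of Theorem 5.2, let $T$ be quasi $\alpha$-firmly nonexpansive.*

i) *The iterates converge in distribution to $\int\nu_\omega\,d\mu(\omega)$. For every $\varphi\in\mathcal C_p$, the functions $\varphi(x_n)$ converge weakly in $L_1$, and $\|x_n-y\|$ converges for every $y\in L_p$.*

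ii) *The iterates converge weakly to the fixed point $u$ given by $u(\omega)=\int t\,d\nu_\omega(t)$.*

iii) *The projections $P_{\operatorname{Fix}T}x_n$ converge in norm to the unique minimizer $v$ of $y\mapsto\lim_n\|x_n-y\|$ on $C$. If $C=L_p$, then $v(\omega)$ is almost everywhere the $p$-mean of $\nu_\omega$,*
$$
v(\omega)=\operatorname*{argmin}_{c\in\mathbb R^d}\int|t-c|^p\,d\nu_\omega(t).
$$

*Proof.* Since $T$ is asymptotically regular, i) is contained in Theorem 5.2. Part ii) follows from Theorem 5.1 and from (5.1) applied to the coordinate functions.

For iii), let $Z$ be the $\mathbb R^d$-valued $L_p$ space of the measure $d\nu_\omega(t)\,d\mu(\omega)$. It contains $L_p$ isometrically, as well as the function $\iota(\omega,t):=t$. By (5.2),
$$
\tau(y):=\lim_n\|x_n-y\|^p=\|\iota-y\|_Z^p+s.
$$
As $Z$ is uniformly convex, $\tau$ has a unique minimizer $v$ on $C$, and every minimizing sequence converges to $v$. From $\|x_{n+1}-Tv\|\le\|x_n-v\|$ we get $\tau(Tv)\le\tau(v)$, so that $v\in\operatorname{Fix}T$. Distances to fixed points do not increase along the orbit. Hence $\bar x_n:=P_{\operatorname{Fix}T}x_n$ satisfies
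$$
\tau(\bar x_n)\le\|x_n-\bar x_n\|^p\le\|x_n-v\|^p\to\tau(v),
$$
and therefore $\bar x_n\to v$. If $C=L_p$, then the derivative of $\tau$ at $v$ vanishes in all directions $1_Ac$ with $A\in\Sigma$, $c\in\mathbb R^d$. Thus $\int|t-v(\omega)|^{p-2}(t-v(\omega))\,d\nu_\omega(t)=0$ almost everywhere, which characterizes the $p$-mean. ∎

**Remark 5.4.** For linear $\varphi$, relation (5.1) is the weak convergence of ergodic means in Baillon's theorem [3]. For $p<2$, the proof of Theorem 5.2 can be shortened, since the argument of Proposition 4.3 then only uses the convergence of $\mathrm M_m\|x_n-x_m\|^p$, which is nonincreasing in $n$. The results of Section 3 are needed for $p>2$.

## 6 Illustrative Examples

### 6.1 Sobolev Spaces

Let $D\subset\mathbb R^d$ be bounded and open, and equip $W_0^{1,p}(D)$ with the norm $(\int_D|\nabla x|^p)^{1/p}$. Up to a constant factor, the gradient maps this space isometrically onto a closed subspace of $L_p(\mu;\mathbb R^d)$, where $\mu$ is the normalized Lebesgue measure. Suppose that $p$ is not an even integer, and let $T$ be nonexpansive and quasi $\alpha$-firmly nonexpansive on $W_0^{1,p}(D)$. By case (A) of Theorem 5.2, the gradients of the iterates generate a Young measure. In particular, the energy $\int_D\varphi(\nabla x_n)$ converges for every $\varphi\in\mathcal C_p$, although $\varphi$ need not be convex or related to $T$.

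### 6.2 Averages of Polarizations

We show that the Young measure need not consist of Dirac measures. Let $d=1$ and let $\mu$ be the standard Gaussian product measure on $\Omega=\mathbb R^{\mathbb N}$, with coordinates $\omega_1,\omega_2,\dots$. We use the idea, known from the Hilbert space examples [11, 13], of turning an orbit slowly through infinitely many orthogonal directions. To obtain an operator on all of $L_p$, we implement it with polarizations, for which we refer to [6].

Call $g\in C^2(\mathbb R)$ *admissible* if it is nondecreasing and $g'$, $g''$ are bounded.

**Proposition 6.1.** *Let $p\in(1,\infty)$. There is a $\frac12$-averaged operator $T:L_p\to L_p$ with $T0=0$ and the following property. For every admissible $g$ and every $\varepsilon>0$, there are $x_0\in L_p$ and $n_j\to\infty$ such that*
$$
\|T^{n_j}x_0-g(\omega_j)\|\le\varepsilon\quad\text{for all large }j.\tag{6.1}
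$$

*Proof.* 1\. For finitely supported $a\in\ell_2$, let $G_a(\omega):=\sum_ja_j\omega_j$. For a finitely supported unit vector $e$, the reflection $\sigma_e\omega:=\omega-2G_e(\omega)e$ preserves $\mu$ and exchanges the sets $\{G_e>0\}$ and $\{G_e<0\}$. Put $U_ex:=x\circ\sigma_e$. The polarization $R_ex$ equals $\max\{x,U_ex\}$ on $\{G_e>0\}$ and $\min\{x,U_ex\}$ on $\{G_e<0\}$. It is nonexpansive, because sorting the entries of two vectors in $\mathbb R^2$ does not increase their $\ell_p$ distance. For $Q_e:=\frac12(\mathrm I+R_e)$ we have
$$
Q_ex=\begin{cases}x&\text{if }G_e\,(x-U_ex)\ge0\text{ a.e.},\\ \frac12(x+U_ex)&\text{if }G_e\,(x-U_ex)\le0\text{ a.e.}\end{cases}\tag{6.2}
$$
Both conditions are preserved by convex combinations. Since $G_a-U_eG_a=2\langle a,e\rangle G_e$, the function $x=g(G_a)$ satisfies the first condition if $\langle a,e\rangle\ge0$ and the second if $\langle a,e\rangle\le0$.

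2\. Let $(b^j)_{j\ge1}$ be the standard basis of $\ell_2$. Divide the quarter circle from $b^j$ to $b^{j+1}$ into $2^j$ equal arcs, and enumerate all endpoints consecutively as $a^0=b^1,a^1,a^2,\dots$. The angles $\delta_k$ between $a^{k-1}$ and $a^k$ satisfy $\sum_k\delta_k^2<\infty$. If $a^k=\cos\theta\,b^j+\sin\theta\,b^{j+1}$ with $\theta\in(0,\pi/2]$, set $e^k:=-\sin\theta\,b^j+\cos\theta\,b^{j+1}$. Then
$$
\langle a^k,e^k\rangle=0,\qquad a^{k-1}=\cos\delta_k\,a^k-\sin\delta_k\,e^k,\qquad\langle a^l,e^k\rangle\ge0\ \text{ for }l\ge k.\tag{6.3}
$$
With $\lambda_k:=4^{-k^2}$ and $Q_k:=Q_{e^k}$, define
$$
T:=\mathrm I-\sum_{k\ge1}\lambda_k(\mathrm I-Q_k).
$$
Then $T0=0$, and $2T-\mathrm I$ is a convex combination of $\mathrm I$ and the $R_{e^k}$. So $T$ is $\frac12$-averaged.

3\. Let $z_k:=g(G_{a^k})$. These functions have a common norm $\rho$. With $h(\theta):=g(\cos\theta\,G_{a^k}+\sin\theta\,G_{e^k})$, set
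$$
r_k:=\tfrac12(z_{k-1}+U_{e^k}z_{k-1})-z_k=\tfrac12\big(h(-\delta_k)+h(\delta_k)\big)-h(0).
$$
For each $\theta$ we have $h''(\theta)=g''(G)\widetilde G^2-g'(G)G$ with standard normal variables $G,\widetilde G$. Taylor's formula with integral remainder gives $\|r_k\|\le K\delta_k^2$, where $K$ depends only on $g$ and $p$.

Fix $k$ and put $y_t:=(1-t)z_k+tz_{k-1}$ for $t\in[0,1]$. By (6.2) and (6.3), we have $Q_iy_t=y_t$ for $i<k$ and $Q_ky_t=z_k+tr_k$. Therefore
$$
\|Ty_t-y_{(1-\lambda_k)t}\|\le\lambda_kt\|r_k\|+2\rho\sum_{i>k}\lambda_i.
$$
The number $N_k:=k4^{k^2}$ satisfies $(1-\lambda_k)^{N_k}\le2^{-k}$ and $N_k\sum_{i>k}\lambda_i\le2^{-k}$. We add the above errors for $t=(1-\lambda_k)^n$, $0\le n<N_k$. Since $T$ is nonexpansive and $\|y_t-z_k\|\le2\rho t$, this yields
$$
\|T^{N_k}z_{k-1}-z_k\|\le K\delta_k^2+4\rho\,2^{-k}.
$$
The right-hand side is summable. Hence, for sufficiently large $k_0$, the orbit of $x_0:=z_{k_0}$ is within $\varepsilon$ of $z_k$ at time $N_{k_0+1}+\dots+N_k$ for every $k>k_0$. The indices $k$ with $a^k=b^j$ give (6.1). ∎

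By truncation and mollification, every nondecreasing function of $\omega_1$ in $L_p$ is an $L_p$ limit of admissible ones. So for $p\ne2$, the limit distributions of the orbits of this single operator are weakly dense in the set of all probability measures on $\mathbb R$.

**Example 6.2.** For every $p\neq2$, the fixed points $u$ and $v$ in Corollary 5.3 can be different. Let $g_0$ be the nondecreasing step function for which $g_0(\omega_1)$ takes the values $-1$ and $2$ with probabilities $\frac23$ and $\frac13$. Its mean is zero, while the derivative of $c\mapsto\|g_0(\omega_1)-c\|^p$ at zero is $\frac p3(2-2^{p-1})\neq0$. By approximation, there are an admissible $g$ with mean $m:=\int g(\omega_1)\,d\mu$, a constant $c$ and $\varepsilon>0$ such that
$$
\|g(\omega_1)-c\|+3\varepsilon<\|g(\omega_1)-m\|.
$$
Take the orbit from Proposition 6.1. The functions $g(\omega_j)$ are independent and identically distributed, so they converge weakly to $m$. By (6.1), $\|u-m\|\le\varepsilon$, and
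$$
\lim_n\|x_n-u\|\ge\|g(\omega_1)-m\|-2\varepsilon>\|g(\omega_1)-c\|+\varepsilon\ge\lim_n\|x_n-c\|.
$$
Thus $u$ is not the minimizer $v$. The equality of the two limits, proved under Opial's property in [5, Corollary 5.5], therefore does not extend to spaces with a Fréchet differentiable norm.

### 6.3 Even Exponents

We conclude by showing that Theorem 5.2 fails in general when neither (A) nor (B) holds. We keep the Gaussian probability space. Let $T$ and $x_0$ be given by Proposition 6.1 for the exponent $2$, for $g(t)=t$ and for a small $\varepsilon>0$. Extend $(\omega_j)$ to an orthonormal basis of $L_2$.

**Example 6.3.** Let $p$ be an even integer. By Gauss–Hermite quadrature, there is a finitely supported probability measure $\vartheta$ whose moments up to order $p$ agree with those of the standard normal distribution. Map the basis to independent random variables, such that the images of the $\omega_{2j}$ have distribution $\vartheta$ and all other images are standard normal. By the multinomial theorem, this defines a linear operator $V:L_2\to L_p$ with
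$$
\|Vx\|_p=\|\omega_1\|_p\,\|x\|_2.\tag{6.4}
$$
Hence $S:=VTV^{-1}$ is a $\frac12$-averaged operator on the closed subspace $C:=V(L_2)$, and $S0=0$. By (6.1), the orbit of $Vx_0$ comes infinitely often within $\varepsilon\|\omega_1\|_p$ of a variable with distribution $\vartheta$, and infinitely often equally close to a standard normal one. Testing with a bounded Lipschitz function which separates the two distributions, we see that for small $\varepsilon$ this orbit does not converge in distribution.

For $p=2$, the $\frac12$-averaged operator $\frac12\big(\mathrm I+(2S-\mathrm I)P_C\big)$ extends $S$ to the whole space. So the exponent $2$ must also be excluded in (B).

**Example 6.4.** The assumption $C=X$ cannot be dropped in Theorem 5.1 ii). Let $p=4$ and let $\zeta$ be the centered random variable whose two values are the roots of $t^2=\sqrt2\,t+1$. Its second, third and fourth moments are $1$, $\sqrt2$ and $3$. Define $V$ as before, now with the distribution of $-\zeta$ for the images of the $\omega_{2j}$ and that of $\zeta$ for all other images. Third moments do not contribute to the fourth moment of a sum of independent centered variables, so (6.4) remains valid. For $x_n':=S^nVx_0$, the numbers $\langle1,Jx_n'\rangle=\int(x_n')^3\,d\mu$ are infinitely often close to $\sqrt2$ and infinitely often close to $-\sqrt2$, provided that $\varepsilon$ is small. Hence $(Jx'_n)$ does not converge weakly, although $0\in\operatorname{Fix}S$.

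## A Proof of Proposition 4.1

*Proof.* i) For $\varphi\in C_0(\mathbb R^d)$, let $\Lambda\varphi:=\mathrm M_n\varphi(w_n)$ be the mean in $L_2(\mu)$. The map $\Lambda$ is linear and positive, and $\|\Lambda\varphi\|_\infty\le\|\varphi\|_\infty$. Fix a countable dense $\mathbb Q$-linear sublattice of $C_0(\mathbb R^d)$. For $\omega$ outside a single null set, $\varphi\mapsto(\Lambda\varphi)(\omega)$ is $\mathbb Q$-linear, positive and contractive on this sublattice. By the Riesz representation theorem, it is given by a positive measure $\nu_\omega$ of mass at most one. The family $(\nu_\omega)$ is measurable, satisfies i) for all $\varphi\in C_0(\mathbb R^d)$, and is determined by this property.

Choose compactly supported continuous functions $0\le\chi_R\uparrow1$ with $\chi_R(t)=1$ for $|t|\le R$. Applying i) to $\chi_R(t)|t|^p$ and using monotone convergence, we get
$$
s:=\mathrm M_n\|w_n\|^p-I(\nu)\ge0.
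$$
For $\varphi\in\mathcal C_p$ and $\varepsilon>0$, we have $|\varphi(t)-\chi_R(t)\varphi(t)|\le\varepsilon|t|^p$ for all $t$ once $R$ is large. Hence i) extends to $\mathcal C_p$. The choice $\varphi=1$ shows that almost every $\nu_\omega$ is a probability measure.

ii) Let $\pi:\mathbb R^d\to\mathbb R^d$ be a Borel map with finitely many values $c$, and put $g_c(\omega):=\kappa_\omega(\pi^{-1}(c))$. The functions $\varphi_c(t):=|t+c|^p-|t|^p$ belong to $\mathcal C_p$, and
$$
\iint|w_n(\omega)+\pi(t)|^p\,d\kappa_\omega(t)\,d\mu(\omega)=\|w_n\|^p+\sum_c\int g_c\,\varphi_c(w_n)\,d\mu.
$$
By i), the Banach limit of this expression equals
$$
s+\iiint|t'+\pi(t)|^p\,d\nu_\omega(t')\,d\kappa_\omega(t)\,d\mu(\omega).
$$
Now let $\pi$ tend to the identity in the $L_p$ norm of the measure $\int\kappa_\omega\,d\mu(\omega)$. By Minkowski's inequality, both expressions converge, the first one uniformly in $n$. This gives ii). ∎
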